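\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qrob}{\mathbb{Q}}
\newcommand{\Pfut}{P_{\mathrm{future}}}
\newcommand{\Rfut}{R_{\mathrm{future}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dHH}{d_{\mathcal H\Delta\mathcal H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\Pen}{\mathrm{Pen}_n}
\newcommand{\Exc}{\mathrm{Exc}_n}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Fc}{\mathcal F}
\newcommand{\eps}{\varepsilon}
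\newcommand{\hpi}{\widehat\pi}

\title{\bfseries The Minimax Cost of Regime-Arrival Uncertainty\\ under Hidden Duration Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{poudel} bounds deployment risk under regime switching by a penalty for the mismatch between training and future regime composition, and leaves open how well that composition can be forecast. We study the smallest one-step penalty achievable from $n$ observations when the distribution of every regime is known and only the law of its arrival is not. If regimes are Markov, or are observed, the penalty is at most $n^{-1/2}$ up to a logarithm. We show that this fails polynomially when regimes are hidden and the chance of a switch depends on the age of the regime. With any fixed number $k\ge3$ of regimes and arbitrary duration laws, the minimax penalty is $\Theta(n^{-1/4})$. With two regimes, brief crises, and arrival probabilities that vary with age by at most a factor of two, it is $\Theta(n^{-3/8})$. Both lower bounds also hold for excess $0/1$ risk against two constant classifiers. We determine the dependence on the switching rate up to a logarithm, which identifies when the number of transitions is the true sample size.
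\end{abstract}

\section{Introduction}

A model deployed in a switching environment faces two unknowns: what each regime looks like, and when it will arrive. \citet{poudel} separates them in a two-state Markov model. If the training data contain a fraction $\pi$ of crisis days and a crisis arrives tomorrow with probability $p_{01}$, the resulting generalization bound carries the penalty $|p_{01}-\pi|\cdot\frac12\dHH(P_1,P_0)$. Its statistical term is of order $1/\sqrt{\neff}$, where $\neff$ is, up to a logarithm, the sample size $n$ times the switching rate $g$. That paper argues that the scarcity of transitions is what limits deployment guarantees. It leaves the forecasting of future composition open, and it lists the Markov assumption as a limitation.

We ask how small the penalty can be made by choosing the training composition as well as the data allow. To isolate arrival uncertainty, we give the forecaster the exact distribution of every regime. We compare it with an oracle that sees the same sample and also knows the regime dynamics.

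For Markov regimes, scarce transitions are no obstacle to this task: the penalty is nearly $n^{-1/2}$ for every $g$. The same holds for observed regimes with arbitrary durations (Proposition~\ref{prop:bench}). We show that no such improvement survives when the two relaxations are combined.

Our first example has a calm regime, a crisis regime, and a one-day transition between them. Its switching probabilities are within a factor of two of those of a Markov chain. Every forecaster pays at least a constant times $\min\{\sqrt g,1/\sqrt{ng}\}$, so the effective-sample-size rate is unavoidable once $g\ge n^{-1/2}$. At $g=n^{-1/2}$ the cost is $n^{-1/4}$, and no duration laws are worse by more than a constant (Theorem~\ref{thm:three}).

Our second example has only two regimes, with brief crises arriving at rate about $a$. Here the cost is $\min\{a,\sqrt a\,n^{-1/4},1/\sqrt{na}\}$ up to a logarithm, and its maximum over $a$ has exact order $n^{-3/8}$ (Theorem~\ref{thm:two}). The exponent comes from a trade-off. Noise that makes the arrival law hard to learn also hides the date of the last crisis, which makes that law less useful to the oracle.

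\section{Related Study}

\subsection{Distribution shift and duration dependence}

The penalty of \citet{poudel} combines the divergence of \citet{bendavid} with the switching model of \citet{hamilton}. The lower bound in that paper hides the crisis labels from the learner. In ours the labels' law in each regime is known, and only timing is uncertain. Age-dependent switching is a standard extension of Hamilton's model, used for business cycles by \citet{durland} and for bull and bear markets by \citet{maheu}.

\subsection{Prediction without mixing assumptions}

The closest work is \citet{hjw}, which builds on \citet{hanjana} and improves on \citet{sharan}. It shows that the minimax prediction risk in Kullback--Leibler (KL) loss is $O(\ln n/n)$ for hidden Markov models of fixed size and $\Theta(n^{-1/2})$ for observed renewal processes. The second result uses the redundancy bound of \citet{csiszar}, and \citet{chenma} attain it in polynomial time. Lemmas~\ref{lem:compress} and~\ref{lem:types} adapt these methods. Our $n^{-1/4}$ upper bound follows from them by Pinsker's inequality, and we claim no novelty for that step.

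A KL lower bound does not give a lower bound on total variation or classification risk. For observed renewal processes, Proposition~\ref{prop:bench} shows that these losses are in fact nearly $n^{-1/2}$, far below the square root of the KL risk. To our knowledge, the two polynomially larger lower bounds here, and the $n^{-3/8}$ upper bound, are new.

\subsection{Minimax lower bounds}

The three-regime proof uses Assouad's method \citep{yu}, applied to events that determine which coordinate matters for tomorrow. The two-regime example lies close to an independent sequence. \citet{abraham} study parameter estimation near that boundary for two-state hidden Markov models. There the difficulty does not carry over to prediction, whereas with duration dependence it does.

\section{Problem Setup and Notation}

Throughout, $n\ge2$ and $N=n+1$. The letters $c,C$ denote positive absolute constants, and $C_k$ depends only on $k$.

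\begin{definition}[Regime process]
A \emph{spell} is a maximal run of one regime. A spell of regime $i$ that has reached its $j$th day ends on that day with probability $h_i(j)$, called the \emph{hazard}. The next regime is drawn from row $i$ of an irreducible stochastic matrix $Q$ with zero diagonal. Mean durations are finite and the process $(Z_t)$ is stationary. The class $\Sc_k$ contains all such semi-Markov processes on subsets of $\{0,\dots,k-1\}$. Constant hazards give Markov chains.
\end{definition}

\begin{definition}[Training and future distributions]
Given the regime path, the observations $\xi_t=(x_t,y_t)\sim P_{Z_t}$ are independent. The sample is $S=\xi_{1:n}$. The future distribution $\Pfut$ is the conditional law of $\xi_N$ given $S$, and $\Rfut(f)$ is the $0/1$ risk of $f$ under it. A \emph{forecaster} knows the $P_i$ and selects a composition $\hpi=\hpi(S)$, which defines $P_{\hpi}=\sum_i\hpi_iP_i$.
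\end{definition}

\begin{definition}[Minimax penalty and excess risk]
For a class $\mathcal C$ of regime processes, put
\begin{align*}
\Pen(\mathcal C)&=\sup_{(P_i)}\ \inf_{\hpi}\ \sup_{\theta\in\mathcal C}\ \E_\theta\,\dTV(\Pfut,P_{\hpi}),\\
\Exc(\mathcal C)&=\sup_{(P_i),\Fc}\ \inf_{\widehat f}\ \sup_{\theta\in\mathcal C}\ \E_\theta\Bigl[\Rfut(\widehat f)-\min_{f\in\Fc}\Rfut(f)\Bigr].
\end{align*}
Here $\Fc$ is any finite class of classifiers, and $\widehat f$ need not belong to $\Fc$.
\end{definition}

Minimizing risk under $P_{\hpi}$ shows that $\Exc\le2\Pen$. With two regimes we identify a composition with its crisis weight. The penalty is then $|q-\hpi|\,\dTV(P_0,P_1)$, where $q=\Prob(Z_N=1\mid S)$. If the chain is Markov and today is seen to be calm, $q=p_{01}$, and this is the total variation form of the penalty in \citet{poudel}.

\begin{definition}[Switching rate $g$]
The class $\Sc_k(g)\subset\Sc_k$ contains the processes with every hazard at least $g$ and $\Prob(Z_1\ne Z_2)\le4g$.
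\end{definition}

\begin{definition}[Brief crises]
Let $0<a\le1/4$. In a process of the class $\Rc(a)$, a day that comes $j\ge1$ days after the last crisis day is itself a crisis day ($Z_t=1$) with probability $\lambda(j)\in[a,2a]$. Thus $\Rc(a)\subset\Sc_2$, with $h_1\equiv1-\lambda(1)$ and $h_0(j)=\lambda(j+1)$.
\end{definition}

\section{Theory}

We first record what compression gives, and then treat the two examples. All proofs are in Appendix~\ref{app}.

\subsection{Forecasting by compression}

Let $\Prob_\theta^N$ be the law of $\xi_{1:N}$. A \emph{reference law} $\overline\Prob$ is the law of $\xi_{1:N}$ obtained from any distribution on regime paths by using the known $P_i$.

\begin{lemma}[After \citealp{hjw}]\label{lem:compress}
For every reference law there is a forecaster such that, for all $\theta\in\Sc_k$,
\[
\E_\theta\,\KL(\Pfut\|P_{\hpi})\le\frac{\KL(\Prob_\theta^N\|\overline\Prob)+\ln(kN)}{N}.
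\]
\end{lemma}

\begin{lemma}[After \citealp{csiszar}]\label{lem:types}
Let $J$ count the distinct pairs (regime, length) among the runs of $Z_{1:N}$. There is a reference law such that, for all $\theta\in\Sc_k$,
\[
\KL(\Prob_\theta^N\|\overline\Prob)\le C_k\min\{\sqrt n,\ (\E_\theta J)\ln n\}.
\]
If every hazard is at least $g$, then $\E_\theta J\le C_k(\ln n)/g$.
\end{lemma}

\begin{proposition}[Two easy cases]\label{prop:bench}
If the regime process is Markov, a forecaster achieves expected penalty at most $C_k\sqrt{\ln n/n}$. If the regimes are observed, a forecaster achieves $C_k\ln n/\sqrt n$ over all of $\Sc_k$.
\end{proposition}

The first statement is essentially in \citet{hjw}. Neither bound involves a switching rate.

\subsection{Three or more regimes}

\begin{theorem}[Fourth-root rate]\label{thm:three}
There is $g_0>0$ such that, for $k\ge3$ and $4/n\le g\le g_0$,
\[
c\min\Bigl\{\sqrt g,\frac1{\sqrt{ng}}\Bigr\}\le\Pen(\Sc_k(g))\le C_k(\ln n)\min\Bigl\{\sqrt g,\frac1{\sqrt{ng}}\Bigr\}.
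\]
Moreover, for all sufficiently large $n$,
\[
c\,n^{-1/4}\le\Exc(\Sc_k)\le2\Pen(\Sc_k)\le C_k\,n^{-1/4}.
\]
The lower bounds use three feature values, binary labels and two constant classifiers.
\end{theorem}

In the example, every transition produces a visible signal, but false alarms are about as common as real ones. Whether an alarm should be believed depends on the hazard at the exact age at which it rings. There are about $1/g$ relevant ages, and the sample contains about $ng^2$ transitions at each. Calm and crisis differ only by a label bias of size $\sqrt g$, so a misjudged alarm takes about $1/g$ days to correct. Uncertainty about a single day therefore spreads over a constant fraction of all days.

\begin{remark}
The example is geometrically $\beta$-mixing at a rate of order $g$: two copies of its regime and age can be coupled to meet within two days with probability at least $g/2$. Thus $ng$ is its effective sample size, up to a logarithm.
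\end{remark}

\subsection{Two regimes}

Let $\varphi_q$ be the density of $P_q=(1-q)P_0+qP_1$ with respect to $P_0+P_1$. Define
\[
\Delta=\dTV(P_0,P_1),\qquad \chi=\int\frac{(\varphi_1-\varphi_0)^2}{\varphi_a},\qquad \rho=a\chi .
\]
The number $\rho$ measures the visibility of a crisis. It is of order one when crises are observed. For a process in $\Rc(a)$, and $0\le s<t$, write
\begin{align*}
\mu&=\Prob(Z_t=1), & v(j)&=\Prob(Z_j=1\mid Z_0=1)-\mu,\\
q_t&=\Prob(Z_t=1\mid\xi_{1:t-1}), & X_{s,t}&=\Prob(Z_t=1\mid\xi_{1:s})-\mu .
\end{align*}

\begin{lemma}[Forecast recursion]\label{lem:rec}
We have $\mu,q_t\in[a,2a]$, $|v(j)|\le a(1-a)^{j-1}$ and $|X_{s,t}|\le a(1-a)^{t-s-1}$. Moreover,
\begin{equation}\label{eq:rec}
X_{s,t}=\sum_{r=1}^s\eta_r\bigl(v(t-r)-X_{r-1,t}\bigr),\qquad
\eta_r=q_r\,\frac{\varphi_1-\varphi_0}{\varphi_{q_r}}(\xi_r),
\end{equation}
and the $\eta_r$ are martingale differences.
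\end{lemma}

\begin{lemma}[Stability at low visibility]\label{lem:stab}
There is $\rho_0\in(0,1)$ with the following property. If $\rho\le\rho_0$, $\theta,\theta'\in\Rc(a)$ and $\delta=\sup_{j\ge1}e^{aj/2}|v(j)-v'(j)|$, then
\[
\KL(\Prob_\theta^N\|\Prob_{\theta'}^N)\le Cn\chi\bigl(\rho\,\delta^2+(\mu-\mu')^2\bigr).
\]
\end{lemma}

Visibility multiplies $\delta^2$ twice, through $\chi$ and through $\rho$. Learning about a waiting time requires seeing both of its ends, while forecasting with it requires seeing only the first.

\begin{theorem}[Three-eighths rate]\label{thm:two}
There is $a_0>0$ such that, for $1/n\le a\le a_0$,
\[
c\,\psi(n,a)\le\Pen(\Rc(a))\le C\min\{\psi(n,a)\ln n,\ n^{-3/8}\},
\]
where
\[
\psi(n,a)=\begin{cases}
a,& a\le n^{-1/2},\\
\sqrt a\,n^{-1/4},& n^{-1/2}\le a\le n^{-1/4},\\
1/\sqrt{na},& a\ge n^{-1/4}.
\end{cases}
\]
In the last range we also have $\Exc(\Rc(a))\ge c/\sqrt{na}$, with two constant classifiers. Consequently, for large $n$, the suprema over $a$ of $\Pen(\Rc(a))$ and $\Exc(\Rc(a))$ both have exact order $n^{-3/8}$.
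\end{theorem}

\section{Discussion}

The results give a precise form to the thesis of \citet{poudel} that transitions, rather than days, are the scarce resource. For one-step forecasts with known regime distributions, the thesis needs both hidden regimes and duration dependence. Under those conditions the cost is the inverse square root of the number of transitions, up to a logarithm, provided transitions are frequent enough. The threshold is $n^{-1/2}$ in Theorem~\ref{thm:three} and $n^{-1/4}$ in Theorem~\ref{thm:two}. Below it, rarer transitions make the problem easier, because the oracle's advantage shrinks too.

The lower bounds concern every learner, and they hold with only two candidate classifiers. Reweighting the training set or changing the architecture cannot remove them. They are worst-case statements, and the hard examples depend on $n$.

The main gap concerns two regimes with unrestricted durations. The $n^{-3/8}$ upper bound is proved only for $\Rc(a)$. For all of $\Sc_2$ we obtain
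\[
c\,n^{-3/8}\le\Pen(\Sc_2)\le C\,n^{-1/4},
\]
and we do not know the exponent. We also make no claim about computational efficiency or longer deployment horizons.

\section{Conclusion}

The mismatch penalty can be reduced to nearly $n^{-1/2}$ for Markov or observed regimes. Hidden duration dependence raises the best possible guarantee to $n^{-3/8}$ for two regimes with brief crises, and to $n^{-1/4}$ for three or more regimes. Both rates are sharp, and both arise from uncertainty about timing alone.

\begin{thebibliography}{99}
\bibitem[Abraham et~al.(2021)]{abraham} K.~Abraham, E.~Gassiat and Z.~Naulet. Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936, 2021.
\bibitem[Ben-David et~al.(2010)]{bendavid} S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira and J.~W. Vaughan. A theory of learning from different domains. \emph{Machine Learning}, 79:151--175, 2010.
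\bibitem[Chen and Ma(2026)]{chenma} X.~Chen and Y.~Ma. Polynomial-time minimax prediction for stationary renewal processes. arXiv:2611.01430, 2026.
\bibitem[Csisz\'ar and Shields(1996)]{csiszar} I.~Csisz\'ar and P.~C. Shields. Redundancy rates for renewal and other processes. \emph{IEEE Transactions on Information Theory}, 42:2065--2072, 1996.
\bibitem[Durland and McCurdy(1994)]{durland} J.~M. Durland and T.~H. McCurdy. Duration-dependent transitions in a Markov model of U.S. GNP growth. \emph{Journal of Business \& Economic Statistics}, 12:279--288, 1994.
\bibitem[Hamilton(1989)]{hamilton} J.~D. Hamilton. A new approach to the economic analysis of nonstationary time series and the business cycle. \emph{Econometrica}, 57:357--384, 1989.
\bibitem[Han et~al.(2021)]{hanjana} Y.~Han, S.~Jana and Y.~Wu. Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947, 2021.
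\bibitem[Han et~al.(2024)]{hjw} Y.~Han, T.~Jiang and Y.~Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. \emph{COLT}, PMLR 247:2270--2307, 2024.
\bibitem[Maheu and McCurdy(2000)]{maheu} J.~M. Maheu and T.~H. McCurdy. Identifying bull and bear markets in stock returns. \emph{Journal of Business \& Economic Statistics}, 18:100--112, 2000.
\bibitem[Poudel(2026)]{poudel} P.~Poudel. Regime-arrival uncertainty in generalization bounds under distribution shift. arXiv:2606.02657, 2026.
\bibitem[Sharan et~al.(2018)]{sharan} V.~Sharan, S.~Kakade, P.~Liang and G.~Valiant. Prediction with a short memory. \emph{STOC}, 2018.
\bibitem[Yu(1997)]{yu} B.~Yu. Assouad, Fano, and Le Cam. In \emph{Festschrift for Lucien Le Cam}, 423--435. Springer, 1997.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Besides the chain rule, convexity and data processing for KL, we use two standard facts.
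\begin{itemize}
\item[(F1)] $2\dTV(P,P')^2\le\KL(P\|P')$, and $\int(\sqrt{dP}-\sqrt{dP'})^2\le\KL(P\|P')\le\int(dP-dP')^2/dP'$.
\item[(F2)] (Berry--Esseen.) The distribution function of a standardized sum of $m$ i.i.d.\ signs with mean in $[-\frac12,\frac12]$ is uniformly within $C/\sqrt m$ of the standard normal one.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:compress} (compression to forecasting)}
\begin{proof}
For $t=0,\dots,n$, treat the last $t$ observations as if they were $\xi_{1:t}$, and compute the conditional law of $Z_{t+1}$ in the reference model. Let $\hpi$ be the average of these $N$ laws. Convexity, stationarity and the chain rule give
\[
N\,\E_\theta\KL(\Pfut\|P_{\hpi})\le\KL(\Prob^N_\theta\|\overline\Prob)+\sum_{t=0}^nI(\xi_{t+1};\xi_{\le0}\mid\xi_{1:t}).
\]
The sum equals the mutual information $I(\xi_{1:N};\xi_{\le0})$. These two blocks are independent given $Z_1$ and the remaining length of its spell, truncated at $N$. That pair takes at most $kN$ values, so the sum is at most $\ln(kN)$.
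\end{proof}

\subsection{Proof of Lemma~\ref{lem:types} (counting types)}
\begin{proof}
\textbf{Step 1 (types).} The type of a path records the regime and length of its first and last runs, the number of switches between each ordered pair of regimes, and the number of runs of each regime and length. Paths of one type are equally likely under every $\theta$. If a reference model spreads weight at least $\omega$ uniformly over a type, the likelihood ratio on that type is at most $1/\omega$.

\textbf{Step 2 (count).} For $u>0$, the number of multisets of pairs (regime, length) with total length $N$ is at most
\[
e^{uN}\prod_{j\ge1}(1-e^{-uj})^{-k}\le e^{uN+2k/u}.
\]
Taking $u=N^{-1/2}$ shows that there are at most $e^{C_k\sqrt n}$ types. At most $N^{C_kJ}$ types have a given value of $J\in\{1,\dots,N\}$. Divide half the weight equally among all types. Divide the other half equally among the possible values of $J$, and then among the types with that value. Step~1 and data processing give the KL bound.

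\textbf{Step 3 (bounded hazards).} The count $J$ is at most $k$ times the longest run. That run exceeds $m$ with probability at most $N(1-g)^m$, so its mean is at most $C(\ln n)/g$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bench} (the easy cases)}
\begin{proof}
\textbf{Step 1 (Markov regimes).} A path's probability depends only on its first state and its transition counts. There are at most $N^{C_k}$ such types. Give them equal weight, and apply Lemma~\ref{lem:compress} and (F1).

\textbf{Step 2 (reduction for observed regimes).} We give a sequential rule with total expected error at most $C_k\sqrt n\ln n$ over $n$ days. Error is total variation distance from the law of tomorrow's regime given today's regime and age. Averaging the rule's forecasts from the last $t$ days, over $1\le t\le n$, then proves the claim by stationarity and convexity.

\textbf{Step 3 (the rule).} During the first spell, predict no switch. The total expected error is the probability that this spell ends, at most one. Afterwards ages are known. On the $m$th visit to regime $i$ at age $j$, use the empirical law of the preceding $m-1$ outcomes there, predicting no switch if $m=1$. These outcomes are i.i.d.

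Fix $l\ne i$ and put $p=h_i(j)Q_{il}$. The estimates of $p$ satisfy $\sum_{m\le n}\E(\widehat p_m-p)^2\le p(2+\ln n)$. By Cauchy--Schwarz, their total expected absolute error over the visits that occur is at most $\sqrt{e_j(2+\ln n)}$, where $e_j$ is $p$ times the expected number of visits. This is the expected number of complete $i$-spells of length $j$ followed by $l$. Hence $\sum_jje_j\le n$, and $\sum_{j\le n}\sqrt{e_j}\le\sqrt{n(1+\ln n)}$. Sum over $i$ and $l$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three} (three regimes)}
\begin{proof}
\textbf{Step 1 (upper bounds).} Combine Lemmas~\ref{lem:compress} and~\ref{lem:types} with (F1). For $\Sc_k(g)$, use both $\E J\le1+4ng$ and $\E J\le C_k(\ln n)/g$.

\textbf{Step 2 (construction).} Put
\[
L=\lceil1/g\rceil,\qquad\gamma=\sqrt g,\qquad\eps=\tfrac12\min\{1,1/(g\sqrt n)\}.
\]
Let $\sigma_j\in\{0,1\}$ for $L<j\le2L$, and $\sigma_j=0$ otherwise. Regimes $0$ and $1$ both have hazard $h(j)=g(1+\eps\sigma_j)$ and exit to regime $2$. Regime $2$ lasts one day and is followed by $0$ or $1$ with equal probability. This process belongs to $\Sc_3(g)$.

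The feature takes the values \emph{quiet}, \emph{alarm} and \emph{notice}. In regime $2$ it is an alarm or a notice, with equal probability. In regimes $0$ and $1$ it is an alarm with probability $g$, and is otherwise quiet. Labels are signs. On quiet days their mean is $-\gamma$ in regime $0$ and $+\gamma$ in regime $1$. On other days they are fair.

Let $m_\sigma=\E_\sigma[y_N\mid S]$. Any classifier has
\begin{equation}\label{eq:risk}
\Rfut(f)=\tfrac12-\tfrac12f(\text{quiet})\,m_\sigma .
\end{equation}

\textbf{Step 3 (the forecast after one alarm).} For integers $L<j\le2L$ and $L/2\le r\le L$, let $E_{j,r}$ be the event that the features in $S$ end with
\[
\text{a notice},\quad j\text{ quiet days},\quad\text{an alarm},\quad r\text{ quiet days}.
\]
These events are disjoint. The notice falls on day $t_0=n-j-r-1$, which is positive since $n\ge4/g$ and $g$ is small.

The alarm is either false or a real transition. Given the notice, these two explanations of the subsequent features have probabilities $(1-g)^{j+r}W_F$ and $(1-g)^{j+r}W_T$, where
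\[
W_F=g\prod_{i=1}^{j+r}(1-h(i)),\qquad
W_T=\tfrac12h(j)(1-g)^{r-1}\prod_{i=1}^{j-1}(1-h(i)).
\]
Both weights lie in $[cg,Cg]$. Put $w=W_F/(W_F+W_T)$.

Let $\nu_m^\pm$ be the law of $m$ independent signs of mean $\pm\gamma$, and let $\nu_m=(\nu_m^++\nu_m^-)/2$. Define functions $A$ and $B$ of the labels on the two quiet stretches by
\[
\nu_j^\pm=(1\pm A)\nu_j,\qquad\nu_r^\pm=(1\pm B)\nu_r .
\]
The two stretches share a regime if the alarm is false, and have independent regimes if it is real. Given the notice, the joint mass of $E_{j,r}$ and these labels is therefore
\begin{equation}\label{eq:mass}
(1-g)^{j+r}\bigl[W_F(1+AB)+W_T\bigr]\,\nu_j\otimes\nu_r\ \ge\ cg\,\nu_j\otimes\nu_r .
\end{equation}
Tomorrow's label is biased only if the current spell continues and tomorrow is quiet. Bayes' rule gives
\begin{equation}\label{eq:m}
m_\sigma=\gamma(1-g)\,\frac{wU+(1-w)V}{1+wAB},
\end{equation}
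where $U=(1-h(j+r+1))(A+B)$ and $V=(1-g)B$.

\textbf{Step 4 (change one hazard).} Let $\sigma,\sigma'$ differ only in that $\sigma_j=0$ and $\sigma'_j=1$. This change leaves $U$ and $V$ fixed and divides $W_F/W_T$ by at least $1+\eps$. Since that ratio lies between two positive constants, $w-w'\ge c_1\eps$ for an absolute $c_1\in(0,1)$. From \eqref{eq:m},
\[
m_\sigma-m_{\sigma'}=\gamma(1-g)(w-w')\,\frac{A(1-B^2)+O(g)}{(1+wAB)(1+w'AB)} .
\]
On the square $(A,B)\in[\frac12,\frac34]\times[0,\frac14]$, this is at least $c\gamma\eps$. There the penalties of any forecast under $\sigma$ and $\sigma'$ sum to at least $c\gamma\eps$.

For excess risk, take $g=n^{-1/2}$, so that $\eps=\frac12$. Use instead the square of side $c_1/16$ centered at $(\frac12,-\frac{w+w'}4)$. On it,
\[
wA+B\ge c_1/16,\qquad w'A+B\le-c_1/16 .
\]
The numerator in \eqref{eq:m} is $wA+B+O(g)$. Hence $m_\sigma\ge c\gamma$ and $m_{\sigma'}\le-c\gamma$ for small $g$. By \eqref{eq:risk}, any classifier's two excess risks against $\Fc=\{-1,+1\}$ sum to at least $c\gamma$.

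\textbf{Step 5 (both squares have constant mass).} We have $\operatorname{artanh}A=\operatorname{artanh}(\gamma)\sum y_i$, where the sum is over the first stretch. By (F2), its distribution function under $\nu_j^+$ is within $O(\sqrt g)$ of that of a normal variable with mean and variance $jg$. The same holds for $B$, with $rg$ in place of $jg$. Now $jg,rg\in[\frac12,3]$ and $\nu_m\ge\nu_m^+/2$. Both squares have fixed side length and lie in $[-\frac34,\frac34]^2$. For $g_0$ small enough, each has $\nu_j\otimes\nu_r$-mass at least $c$, uniformly in $j,r,\sigma$.

\textbf{Step 6 (the earlier data do not reveal the change).} A notice occurs on day $t_0$ with probability at least $1/(2+2/g)\ge g/4$. Given the notice, earlier and later data are independent. Read backwards from $t_0$, the spells of regimes $0$ and $1$ have i.i.d.\ lengths with hazard $h$ and independent fair regimes.

The backward processes under $\sigma$ and $\sigma'$ have different transition probabilities only when a spell reaches its $j$th day. This happens at most $n/j\le ng$ times. By (F1), each occurrence contributes at most $2g\eps^2$ to the KL divergence. The total is at most $2ng^2\eps^2\le\frac12$, so the two laws of the earlier data are within total variation $\frac12$. Together with \eqref{eq:mass} and Step~5, this yields
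\[
\sum_{S\in E_{j,r}:\ (A,B)\in\text{square}}\min\{\Prob_\sigma(S),\Prob_{\sigma'}(S)\}\ \ge\ cg^2 .
\]

\textbf{Step 7 (sum).} Draw $\sigma$ uniformly. For each $E_{j,r}$, pair the parameters that differ at coordinate $j$. Steps~4 and~6 show that this event contributes at least $cg^2\gamma\eps$ to the average loss. Both losses are nonnegative, and there are at least $L^2/2$ disjoint events. The average loss is thus at least $c\gamma\eps$. This proves the penalty bound for every $g$, and the excess-risk bound at $g=n^{-1/2}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rec} (forecast recursion)}
\begin{proof}
\textbf{Step 1 (coupling).} The numbers $\mu$ and $q_t$ are averages of values of $\lambda$, so they lie in $[a,2a]$. Start two copies from arbitrary ages at time $s$, and drive them by common uniform variables. Each day, both enter crisis with probability at least $a$, after which they agree. Until then their crisis probabilities differ by at most $a$. Their probabilities of a crisis at time $t$ therefore differ by at most $a(1-a)^{t-s-1}$. Averaging over the ages gives both decay bounds.

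\textbf{Step 2 (update).} Given $Z_r=1$, the future is independent of $\xi_{1:r}$, and $Z_t=1$ has probability $u=\mu+v(t-r)$. Put $u_0=\Prob(Z_t=1\mid Z_r=0,\xi_{1:r-1})$. Observing $\xi_r$ changes the probability of $Z_r=1$ by $(1-q_r)\eta_r$, and changes neither $u$ nor $u_0$. Hence
\[
X_{r,t}-X_{r-1,t}=(1-q_r)\eta_r(u-u_0)=\eta_r\bigl(v(t-r)-X_{r-1,t}\bigr).
\]
Sum over $r$, using $X_{0,t}=0$. Finally, $\xi_r$ has conditional density $\varphi_{q_r}$, so $\eta_r$ has conditional mean zero.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stab} (stability)}
\begin{proof}
\textbf{Step 1 (comparable densities).} For $q\in[a,2a]$ we have $\frac12\varphi_a\le\varphi_q\le2\varphi_a$. Thus (F1) gives, for $q,q'\in[a,2a]$,
\begin{equation}\label{eq:kl}
\tfrac18\chi(q-q')^2\le\KL(P_q\|P_{q'})\le2\chi(q-q')^2 .
\end{equation}

\textbf{Step 2 (subtract the recursions).} Evaluate both recursions on the same data, and take norms in $L^2(\Prob_\theta)$. Put
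\[
D=\max_{0\le s<t\le N}e^{a(t-s)/2}\|X_{s,t}-X'_{s,t}\|,\qquad D_1=D+|\mu-\mu'| .
\]
Then $\|q_r-q'_r\|\le D_1$. Fix $s<t$ and write $H_r=v(t-r)-X_{r-1,t}$, which is determined by $\xi_{1:r-1}$. We have
\[
|H'_r|\le Cae^{-a(t-r)},\qquad\|H_r-H'_r\|\le(\delta+D)e^{-a(t-r)/2},
\]
and, by \eqref{eq:rec},
\[
X_{s,t}-X'_{s,t}=\sum_{r\le s}\eta_r(H_r-H'_r)+\sum_{r\le s}(\eta_r-\eta'_r)H'_r .
\]

\textbf{Step 3 (bound the sums).} The conditional variance of $\eta_r$ is at most $Ca^2\chi$. By orthogonality and a geometric series, the first sum has norm at most $C\sqrt\rho\,(\delta+D)e^{-a(t-s)/2}$. For the second, direct calculation gives
\begin{align*}
\eta_r-\eta'_r&=(q_r-q'_r)\frac{(\varphi_1-\varphi_0)\varphi_0}{\varphi_{q_r}\varphi_{q'_r}}(\xi_r),\\
\E_\theta[\eta_r-\eta'_r\mid\xi_{1:r-1}]&=-q'_r(q_r-q'_r)\int\frac{(\varphi_1-\varphi_0)^2}{\varphi_{q'_r}} .
\end{align*}
Since $\varphi_0\le2\varphi_{q'_r}$, the conditional second moment is at most $C\chi(q_r-q'_r)^2$. The conditional mean has absolute value at most $C\rho|q_r-q'_r|$. The martingale part of the second sum therefore has norm at most $C\sqrt\rho\,D_1e^{-a(t-s)}$. Its predictable part has norm at most $C\rho D_1e^{-a(t-s)}$.

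\textbf{Step 4 (absorb).} We obtain $D\le C\sqrt\rho\,(\delta+D+|\mu-\mu'|)$. For $\rho_0$ small, this implies $D_1\le C(\sqrt\rho\,\delta+|\mu-\mu'|)$. The chain rule and \eqref{eq:kl} bound the required divergence by $2N\chi D_1^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two} (upper bound)}
\begin{proof}
\textbf{Step 1 (reduction).} The constant forecast $\hpi=a$ has penalty at most $a$. For the other bounds assume $\Delta>0$. Cauchy--Schwarz gives $4\Delta^2\le\chi$.

Suppose a reference law satisfies $\KL(\Prob_\theta^N\|\overline\Prob)\le R$ throughout $\Rc(a)$. Clip the forecast of Lemma~\ref{lem:compress} to $[a,2a]$. By convexity, this cannot increase its KL loss. By \eqref{eq:kl}, its expected penalty $M$ satisfies
\begin{equation}\label{eq:pen}
M^2\le\frac{C\Delta^2(R+\ln n)}{n\chi}.
\end{equation}

\textbf{Step 2 (visible crises).} Every hazard is at least $a$, so Lemma~\ref{lem:types} allows $R=C(\ln n)^2/a$. This gives $M\le C\ln n/\sqrt{na}$ in all cases, and $M\le C\ln n/\sqrt n$ if $\rho>\rho_0$.

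\textbf{Step 3 (a smaller cover at low visibility).} Suppose $\rho\le\rho_0$, and put $z=a^2\chi\sqrt n$. Partition $\Rc(a)$ by rounding $\mu$ to precision $1/n$. The numbers $e^{aj/2}v(j)/a$ have absolute value at most $2e^{-aj/2}$, so $\delta\le4a$ within every cell.

If $z>1$, refine the partition by rounding these numbers to precision $1/z$ for $j\le(2/a)\ln(2z)$. Then $\delta\le2a/z$ within every cell. The logarithm of the number of cells increases by at most $(2/a)\ln(2z)\ln(6z)\le C\sqrt z/a$.

Choose one process from each nonempty cell, and let $\overline\Prob$ be their uniform mixture. Note that $n\chi\rho a^2=z^2/a$ and $\chi\le1/a\le n$. In both cases Lemma~\ref{lem:stab} gives
\[
R\le C\Bigl(\frac{\min\{z,\sqrt z\}}a+\ln n\Bigr).
\]

\textbf{Step 4 (combine).} Substitute into \eqref{eq:pen}, and use $\Delta^2\le\min\{1,\sqrt\chi,\chi\}$:
\[
M^2\le C\min\Bigl\{\frac a{\sqrt n},\ n^{-3/4}\Bigr\}+\frac{C\ln n}n .
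\]
Together with Step~2, this gives $Cn^{-3/8}$ for every $\rho$. It also gives $C\sqrt a\,n^{-1/4}\ln n$ when $a\ge n^{-1/2}$. The other two ranges of $\psi$ were covered in Steps~1 and~2.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two} (lower bound)}
\begin{proof}
\textbf{Step 1 (prescribe the correlations).} Let $\mu=3a/2$, $K=\lfloor1/(4\mu)\rfloor\le n$ and $0<\eps\le1/12$. For $\sigma\in\{-1,1\}^K$, set $v(j)=\eps\mu\sigma_j$ for $j\le K$ and $v(j)=0$ afterwards. We construct a process with these values of $\mu$ and $v$. Define recursively
\[
p_j=\mu G_{j-1}+v(j)-\sum_{i=1}^{j-1}v(i)p_{j-i},\qquad
G_j=1-\sum_{i\le j}p_i,\qquad \lambda(j)=\frac{p_j}{G_{j-1}} .
\]
We claim that $|\lambda(j)-\mu|\le4\eps\mu$. Suppose this holds before $j$, and put $l=\max\{0,j-K-1\}$. Then
\[
|p_j-\mu G_{j-1}|\le2\eps\mu G_l,\qquad G_{j-1}\ge(1-2\mu)^KG_l\ge G_l/2,
\]
which proves the claim by induction. Thus $\lambda$ defines a process in $\Rc(a)$, with gap law $(p_j)$.

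The recursion is the renewal equation $u_j=p_j+\sum_{i=1}^{j-1}u_ip_{j-i}$ for $u_j=\mu+v(j)$. Hence $\Prob(Z_j=1\mid Z_0=1)=\mu+v(j)$. Letting $j\to\infty$ shows that the stationary crisis probability is $\mu$.

\textbf{Step 2 (observations).} The feature is constant. The label $y_t\in\{0,1\}$ equals one surely in crisis, and with probability $b$ in calm. Choose $b$ so that the marginal mean $b+(1-b)\mu$ equals a number $\alpha\le\frac12$. Then $\Delta=1-b\ge\frac12$. We require
\begin{equation}\label{eq:cond}
\eps\le\eps_0,\qquad\mu/\alpha\le\eps_0^2,\qquad\eps\mu^2\sqrt n/\alpha\le\eps_0,
\end{equation}
for a small absolute constant $\eps_0$. The constants in Steps~3 to~5 do not depend on $\eps_0$. Define
\[
T=\frac{\sum_{j\le K}\sigma_j(y_{N-j}-\alpha)}{\sqrt{K\alpha(1-\alpha)}},\qquad
\kappa=\frac\mu{\alpha(1-\mu)},\qquad
\tau=\eps\mu\kappa\sqrt{K\alpha(1-\alpha)}\asymp\frac{\eps\mu^{3/2}}{\sqrt\alpha}.
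\]

\textbf{Step 3 (the oracle is nearly linear).} Fix $\sigma$, and take $L^2$ norms under its law. The conditional mean of $y_t$ is $\alpha_t=\alpha+\Delta(q_t-\mu)$, and $|q_t-\mu|\le4\eps\mu$. In \eqref{eq:rec},
\[
\eta_t=\kappa_t(y_t-\alpha_t),\qquad\kappa_t=\frac{q_t}{\alpha_t(1-q_t)}=\kappa(1+O(\eps)).
\]
So $\eta_t$ has conditional variance at most $C\mu^2/\alpha$. The recursion shows that $X_{s,t}=0$ for $t-s>K$, so each of its sums has at most $K$ nonzero terms. Therefore $D=\max_{s<t\le N}\|X_{s,t}\|$ satisfies $D\le C\sqrt{\mu/\alpha}\,(\eps\mu+D)$. For small $\eps_0$ this gives $D\le C\tau$.

Applying the recursion to $q_N-\mu=X_{n,N}$, with sums over $j\le K$, we get
\begin{align*}
q_N-\mu-\tau T={}&-\sum\eta_{N-j}X_{N-j-1,N}
+\eps\mu\sum\sigma_j(\kappa_{N-j}-\kappa)(y_{N-j}-\alpha_{N-j})\\
&-\eps\mu\kappa\sum\sigma_j(\alpha_{N-j}-\alpha).
\end{align*}
The first two terms are martingale sums, with norms at most $C\sqrt{\mu/\alpha}\,\tau$ and $C\eps\tau$. The third has absolute value at most $\eps^2\mu\kappa\le C\eps\tau$. Hence
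\begin{equation}\label{eq:lin}
\|q_N-\mu-\tau T\|\le C\eps_0\tau .
\end{equation}

\textbf{Step 4 (decouple the recent labels).} Let $\Prob$ be the joint law of a uniform $\sigma$ and $S$. Let $\Qrob$ keep the law of $\sigma$ and $S^-=y_{1:n-K}$, but replace the last $K$ labels by independent Bernoulli$(\alpha)$ variables. Conditioning successively,
\[
\E_\Qrob\Bigl(\frac{d\Prob}{d\Qrob}\Bigr)^2\le\Bigl(1+\frac{16\eps^2\mu^2}{\alpha(1-\alpha)}\Bigr)^K\le1+C\eps^2 .
\]
Also $\E_\Qrob T^2=1$. By Cauchy--Schwarz, every function $W$ of $(\sigma,S)$ with $|W|\le1$ satisfies
\begin{equation}\label{eq:dec}
|\E_\Prob[WT]-\E_\Qrob[WT]|\le C\eps_0 .
\end{equation}
Moreover, $\E_\Qrob T^4\le3+1/(K\alpha(1-\alpha))\le4$. H\"older's inequality then gives $\E_\Qrob|T|\ge\frac12$.

\textbf{Step 5 (the sample cannot predict $T$).} Put $\bar\sigma_j=\E[\sigma_j\mid S^-]$. Pinsker's inequality and independence of the $\sigma_j$ give
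\[
\E_\Qrob\bigl(\E_\Qrob[T\mid S]\bigr)^2=\frac1K\sum_j\E\bar\sigma_j^2\le\frac2K\,I(\sigma;S^-).
\]
The mutual information is at most the average KL divergence from independent Bernoulli$(\alpha)$ labels. By the chain rule, (F1) and $D\le C\tau$, this is at most $Cn\tau^2/\alpha$. The display is therefore at most $Cn\eps^2\mu^4/\alpha^2\le C\eps_0^2$.

Combining this with \eqref{eq:lin} and \eqref{eq:dec}, we find
\[
\E_\Prob|q_N-\mu|\ge(\tfrac12-C\eps_0)\tau,\qquad\E_\Prob[W(q_N-\mu)]\le C\eps_0\tau
\]
for every function $W$ of $S$ alone with $|W|\le1$. Fix $\eps_0$ small enough that, for all such $W$,
\begin{equation}\label{eq:key}
\E_\Prob\bigl[|q_N-\mu|-W(q_N-\mu)\bigr]\ge\tau/4 .
\end{equation}

\textbf{Step 6 (the two losses).} Let $\bar q=\E_\Prob[q_N\mid S]$, and take $W=\operatorname{sign}(\bar q-\mu)$. Jensen's inequality and \eqref{eq:key} show that every forecaster satisfies
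\[
2\,\E_\Prob|q_N-\hpi|\ge\E_\Prob|q_N-\bar q|\ge\E_\Prob|q_N-\mu|-\E_\Prob|\bar q-\mu|\ge\tau/4 .
\]
Its average penalty is thus at least $\tau/16$. If $\alpha=\frac12$, a learner that predicts $\widehat y$ has excess risk $\Delta[|q_N-\mu|-(2\widehat y-1)(q_N-\mu)]$ against the two constant classifiers. By \eqref{eq:key}, its mean is at least $\tau/8$.

\textbf{Step 7 (choose the noise level).} Take $a_0\le\eps_0^2/3$, and set
\[
\alpha=\min\bigl\{\tfrac12,\ \eps_0^{-2}\max\{\mu,\mu^2\sqrt n\}\bigr\},\qquad
\eps=\eps_0\min\Bigl\{1,\frac\alpha{\mu^2\sqrt n}\Bigr\}.
\]
These choices satisfy \eqref{eq:cond}. Their orders of magnitude are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Range & $\alpha$ & $\eps$ & $\tau$\\
\midrule
$a\le n^{-1/2}$ & $a$ & $1$ & $a$\\
$n^{-1/2}\le a\le n^{-1/4}$ & $a^2\sqrt n$ & $1$ & $\sqrt a\,n^{-1/4}$\\
$a\ge n^{-1/4}$ & $1$ & $1/(a^2\sqrt n)$ & $1/\sqrt{na}$\\
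\bottomrule
\end{tabular}
\end{center}
Thus $\tau\ge c\,\psi(n,a)$. In the last range $\alpha=\frac12$ exactly, so the excess-risk bound applies as well. Taking $a=n^{-1/4}$ gives $n^{-3/8}$ for both losses.
\end{proof}

\end{document}
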